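# The Sharp Dimension-Free Regret–Hellinger Inequality for Gaussian Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoiser can be learned from noisy data by fitting their density and differentiating its logarithm. We determine how much this step can amplify the error of the fit. Suppose two priors lie in a ball of radius $R\ge1$, their Gaussian convolutions are within Hellinger distance $\epsilon$, and $L=\log(1/\epsilon)$. We prove that the excess risk from denoising with the wrong prior is at most a universal constant times

$$
\epsilon^2\left[\frac{L}{\log(e+L/R^2)}+R^2\log^2\Big(e+\frac{L^{3/2}}R\Big)\right]
$$

in every dimension. For every $R$ and all sufficiently small $\epsilon$, this order is attained in some dimension. The sharp order was previously known on the real line at a fixed radius. For subgaussian priors we obtain the dimension-free bound $\epsilon^2L\log^2L$, and show that the iterated logarithm is necessary already on the line. The proof also gives a dimension-free fast rate for aggregating arbitrary denoisers without clean data.

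## 1 Introduction

The optimal denoiser for a signal in Gaussian noise is determined by the score of the noisy data. This fact underlies empirical Bayes and score-based generative modeling. Likelihood theory, however, controls a fitted density in Hellinger distance, whereas denoising risk depends on its logarithmic gradient. A *regret–Hellinger inequality* converts the first guarantee into the second.

We ask for the exact cost of this conversion in high dimension. Jiang and Zhang (2009) proved the original inequality, with a cubic logarithmic factor and a regularized denoiser. Its multivariate extension carries an additional factor of the dimension (Saha and Guntuboyina, 2020). Chen and Wu (2026) found the sharp factor $L/\log L$ for priors on a fixed interval. Their result leaves open whether the dimension matters, how the factor depends on the radius, and whether the iterated logarithm in their subgaussian bound is needed. We answer all three questions.

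The proof has three obstacles to overcome. Denoising loss involves the clean signal, while only the noisy marginals are assumed close. Stein's formula removes the clean signal, but introduces derivatives that the risk does not control. Finally, a filter that controls these derivatives must be stable under every shifted Gaussian, where the natural differential operator is not self-adjoint. Section 5 explains how one construction handles all three.

**Contributions.**

1. **A dimension-free inequality.** Theorem 1 bounds the unregularized regret with a universal constant. It also improves the dependence on the radius in dimension one.
2. **Matching lower bounds at every radius.** Theorem 2 shows that both terms of the bound are necessary, including the transition at $R\asymp L^{3/2}$. Corollary 1 settles the subgaussian case.
3. **Learning without clean data.** Theorem 3 competes with any finite family of measurable denoisers at a fast rate in any dimension. For $R\lesssim L^{3/2}$, no learner can avoid the factor of Theorem 1, even with two candidates.

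## 2 Related Work

**Regret–Hellinger inequalities.** The method of Jiang and Zhang (2009) has been used for multivariate denoising (Saha and Guntuboyina, 2020), score estimation (Wibisono et al., 2024), and the analysis of score matching (Ghosh et al., 2025). The closest work is Chen and Wu (2026), which treats dimension one by polynomial approximation. For priors on $[-R,R]$ with second moments at most $s^2$, their factor is of order $e^{s^2/2}R^2L/\log(L/R^2)$ when $R^2\le L/10$, and $e^{s^2/2}R^4$ otherwise. They prove sharpness at fixed $R$. For subgaussian priors they prove the upper bound $\epsilon^2L\log^2L$, leaving an iterated-logarithm gap.

**Divergences between Gaussian mixtures.** Jia et al. (2023) compare Kullback–Leibler and Hellinger distances, and Lee and Ma (2026) give dimension-free comparisons for the Kullback–Leibler and $\chi^2$ divergences. Jung and Gao (2026) compare Hellinger and total variation distances. These quantities involve no derivatives of the densities.

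**Techniques.** Our upper bound uses Stein's identities (Stein, 1981) and the numerical-range theorem of Crouzeix and Palencia (2017). Parabolic numerical ranges were studied by Crouzeix (2004). Its last step applies a Hellinger change of measure to a difference of squared losses and absorbs the result into two excess risks. Srikanth and Aggarwal (2026) use this step for flow-matching targets that are close in Wasserstein distance.

Our lower bounds linearize the prior as in Polyanskiy and Wu (2021). The first construction is a moment-matching argument, whose fixed-radius conclusion is due to Chen and Wu (2026). The second exploits the phenomenon behind the logarithmic Markov–Bernstein constant for the weight $e^{-|x|}$ (Nevai and Totik, 1986). Our learner combines second-order aggregation (Gaillard et al., 2014; Wintenberger, 2017) with the quadratic multiplier of Catoni (2012).

## 3 Problem Setting

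### 3.1 Denoising Risk and Regret

Let $\gamma_\theta=\mathcal N(\theta,I_d)$ and $\gamma=\gamma_0$. Let $\mathbb B_R$ be the closed Euclidean ball of radius $R$ about the origin. Under a prior $G$ we observe $Y=\theta+Z$, where $\theta\sim G$ and $Z\sim\gamma$ are independent. Write $P_G$ for the law of $Y$ and $p_G$ for its density.

The risk of a denoiser $f$ is $\mathcal L_G(f)=\mathbb E_G|f(Y)-\theta|^2$. It is minimized by $f_G(y)=\mathbb E_G[\theta\mid Y=y]=y+\nabla\log p_G(y)$. Define

$$
\operatorname{Reg}(G,H)=\mathcal L_G(f_H)-\mathcal L_G(f_G)=\int|f_G-f_H|^2\,dP_G,
\qquad
\operatorname{Hel}^2(G,H)=\int(\sqrt{p_G}-\sqrt{p_H})^2 .
$$

The regret is also the relative Fisher information $\int|\nabla\log(p_G/p_H)|^2\,dP_G$.

We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, abbreviated to $\|\cdot\|_\theta$ for $\gamma_\theta$ and to $\|\cdot\|_G$ for $P_G$. Expectation under $\gamma_\theta$ is $\mathbb E_\theta$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ are universal. We do not optimize them.

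### 3.2 The Amplification Factor

Throughout, $R\ge1$, $0<\epsilon\le1/e$ and $L=\log(1/\epsilon)$. Set

$$
K=K(R,L)=\frac{L}{\log(e+L/R^2)}+R^2\log^2\Big(e+\frac{L^{3/2}}R\Big). \tag{1}
$$

Always $K\ge R^2$. For large $L$, three representative regimes are the following.

| Radius | Order of $K$ |
|---|---|
| $R$ fixed | $L/\log L$ |
| $\sqrt L\le R\le L$ | $R^2\log^2L$ |
| $R\ge L^{3/2}$ | $R^2$ |

## 4 Main Results

### 4.1 The Inequality and Its Sharpness

**Theorem 1 (Dimension-free upper bound).** For every $d$ and all priors $G,H$ on $\mathbb B_R\subset\mathbb R^d$,

$$
\operatorname{Reg}(G,H)+\operatorname{Reg}(H,G)\le CK\,\{\operatorname{Hel}^2(G,H)+\epsilon^2\}.
$$

In particular, any estimated prior on $\mathbb B_R$ with expected squared Hellinger error at most $\epsilon^2$ yields a denoiser with expected regret $O(K\epsilon^2)$.

**Theorem 2 (Matching lower bound).** There are universal $c,c_1,L_0>0$ with the following property. For every $R\ge1$ and $L\ge L_0$, there are a dimension $d$ and priors $G,H$ on $\mathbb B_R\subset\mathbb R^d$ such that

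$$
\operatorname{Hel}(G,H)\le\epsilon,\qquad \operatorname{Reg}(G,H)\ge cK\epsilon^2 .
$$

If $R^2\le2L$, one can take $d=1$. If $R\le c_1L^{3/2}$, one can require $\frac12H\le G\le\frac32H$.

Let $\mathcal G_\sigma$ be the class of priors with $\mathbb E\exp(|\theta|^2/\sigma^2)\le2$.

**Corollary 1 (Subgaussian priors).** In every dimension, if $G,H\in\mathcal G_\sigma$ and $\operatorname{Hel}(G,H)\le\epsilon$, then

$$
\operatorname{Reg}(G,H)\le C_\sigma\,\epsilon^2L\log^2(e+L).
$$

For $\sigma\ge2$ and all sufficiently small $\epsilon$, this order is attained with $d=1$.

### 4.2 Learning without Clean Data

**Theorem 3 (Aggregation of arbitrary denoisers).** Let $n\ge8$, $M\ge2$ and $\epsilon=n^{-1/2}$, so that $L=\frac12\log n$.

(a) For any measurable $f_1,\dots,f_M:\mathbb R^d\to\mathbb B_R$, there is a learner that observes only i.i.d. samples $Y_1,\dots,Y_n\sim P_G$ and returns a convex combination $\hat f$ satisfying, for every prior $G$ on $\mathbb B_R$,

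$$
\mathbb E\mathcal L_G(\hat f)-\min_j\mathcal L_G(f_j)\le\frac{CK\log M}{n}.
$$

(b) If $L\ge L_0$ and $R\le c_1L^{3/2}$, there are a dimension and two such denoisers for which every learner has expected excess risk at least $cK/n$ under some prior on $\mathbb B_R$. This holds even if the learner may return any measurable function.

## 5 Proof Outline of the Main Results

### 5.1 A Surrogate for the Clean Signal

A difference of two squared losses depends on $\theta$ only through a term $\langle\theta,g(Y)\rangle$. We replace that term by a function of $Y$ alone.

**Proposition 1 (Surrogate).** There is a linear map $\mathcal A$, depending only on $d,R,\epsilon$, from bounded measurable fields $g:\mathbb R^d\to\mathbb R^d$ to real functions in $L^2(\gamma)$, such that for every $\theta\in\mathbb B_R$,

$$
|\mathbb E_\theta\mathcal Ag-\langle\theta,\mathbb E_\theta g\rangle|\le CR\epsilon^2\|g\|_\infty, \tag{2}
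$$

$$
\mathbb E_\theta(\mathcal Ag)^2\le CK\{\|g\|_\theta^2+\epsilon^2\|g\|_\infty^2\}. \tag{3}
$$

Appendix B gives the proof. The map $\mathcal A$ filters the Hermite coefficients of $g$ and then applies Stein's operator. The filter is a function of the Ornstein–Uhlenbeck operator $N$. Under a slight smoothing of $\gamma_\theta$, the numerical range of $N$ lies in a parabola that does not depend on $d$. The choice of filter thus becomes a problem in one complex variable, which we solve with a Blaschke product.

### 5.2 Risk Transfer and Proof of Theorem 1

**Lemma 1 (Risk transfer).** For priors $G,H$ on $\mathbb B_R$ and measurable $u,v:\mathbb R^d\to\mathbb B_R$, let $S=\|u-v\|_G^2+\|u-v\|_H^2$. Then

$$
[\mathcal L_G(u)-\mathcal L_G(v)]-[\mathcal L_H(u)-\mathcal L_H(v)]\le\tfrac12S+CK\{\operatorname{Hel}^2(G,H)+\epsilon^2\}.
$$

*Proof.* Put $g=u-v$ and $T=\langle u+v,g\rangle-2\mathcal Ag$. By (2), $\mathbb E_GT$ differs from $\mathcal L_G(u)-\mathcal L_G(v)$ by at most $CR^2\epsilon^2$, and likewise for $H$. By (3) and $K\ge R^2$,

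$$
\mathbb E_GT^2+\mathbb E_HT^2\le CK(S+R^2\epsilon^2).
$$

Since $T$ depends only on $Y$, we can factor $p_G-p_H=(\sqrt{p_G}-\sqrt{p_H})(\sqrt{p_G}+\sqrt{p_H})$ and apply Cauchy–Schwarz:

$$
|\mathbb E_GT-\mathbb E_HT|\le\operatorname{Hel}(G,H)\sqrt{2\mathbb E_GT^2+2\mathbb E_HT^2}\le\tfrac12(S+R^2\epsilon^2)+CK\operatorname{Hel}^2(G,H).
$$

Adding the two bias terms completes the proof. ∎

*Proof of Theorem 1.* Take $u=f_H$ and $v=f_G$. Both $S$ and the left side of Lemma 1 equal $\operatorname{Reg}(G,H)+\operatorname{Reg}(H,G)$. Subtract $S/2$. ∎

### 5.3 The Source of the Squared Logarithm

Place most of the prior at zero and mass $e^{-R^2/2}$ at $R$. Writing the observation as $y=R+u$, a perturbation of the rare atom contributes to the $\chi^2$ distance with a weight comparable to $\min\{1,e^{Ru}\}$. It can therefore grow exponentially for $u<0$ at little cost. We use this freedom to make it oscillate near $u=0$ at a frequency of order $R\log(e+L^{3/2}/R)$. The regret is amplified by the square of that frequency.

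When $R^2\gg L$, a single atom is too rare to matter at accuracy $\epsilon$, so we repeat it along many coordinate axes. Appendix C carries out the construction. Appendix D proves Corollary 1 and Theorem 3.

## 6 Conclusion

The factor (1) is the exact order, uniformly over dimensions, of the cost of converting Hellinger accuracy into denoising accuracy. For $\sqrt L\ll R\ll L^{3/2}$ our extremal example has dimension exponential in $R^2$, and we do not determine the best factor in a prescribed smaller dimension. The lower bound in Theorem 3 concerns two denoisers, and we make no claim about the cost of computing $\mathcal A$.

## References

- Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.
- Chen, J. and Wu, Y. (2026). Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
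- Crouzeix, M. (2004). Operators with numerical range in a parabola. *Arch. Math.* 82.
- Crouzeix, M. and Palencia, C. (2017). The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.* 38.
- Gaillard, P., Stoltz, G. and van Erven, T. (2014). A second-order bound with excess losses. *COLT*.
- Ghosh, S., Ignatiadis, N., Koehler, F. and Lee, A. (2025). Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123.
- Jia, Z., Polyanskiy, Y. and Wu, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. *COLT*.
- Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37.
- Jung, J. and Gao, C. (2026). Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202.
- Lee, J. and Ma, C. (2026). Dimension-free comparison inequalities between $f$-divergences for Gaussian location mixtures. arXiv:2610.25070.
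- Nevai, P. and Totik, V. (1986). Weighted polynomial inequalities. *Constr. Approx.* 2.
- Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.
- Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* 48.
- Srikanth, A. and Aggarwal, V. (2026). Minimax-optimal predictive flow matching under distribution drift. arXiv:2610.28898.
- Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.
- Wibisono, A., Wu, Y. and Yang, K. Y. (2024). Optimal score estimation via empirical Bayes smoothing. *COLT*.
- Wintenberger, O. (2017). Optimal learning with Bernstein online aggregation. *Machine Learning* 106.

## Appendix A. Standard Results Used in the Proofs

**Hermite expansions.** Let $e_\theta(y)=\exp(\langle\theta,y\rangle-|\theta|^2/2)=d\gamma_\theta/d\gamma$ and $N=\langle y,\nabla\rangle-\sum_i\partial_i^2$. The operator $N$ multiplies Hermite polynomials of total degree $j$ by $j$. The degree-$j$ component of $e_\theta$ has squared $L^2(\gamma)$ norm $|\theta|^{2j}/j!$. Polynomials are dense in $L^4(\gamma)$. With $v=\langle\theta,y-\theta\rangle$, direct calculation gives

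$$
e_{t\theta}/e_\theta=\exp\{(t-1)v-(t-1)^2|\theta|^2/2\}. \tag{4}
$$

**Stein's identities.** For a real polynomial field $h$, put $\mathcal Sh=\langle y,h\rangle-\operatorname{div}h$. Under $\gamma_\theta$, the variable $\mathcal Sh-\langle\theta,h\rangle$ has mean zero and second moment $\mathbb E_\theta[|h|^2+\operatorname{tr}((\nabla h)^2)]$. Using the Frobenius norm for matrices, we get

$$
\mathbb E_\theta\mathcal Sh=\langle\theta,\mathbb E_\theta h\rangle,\qquad
\|\mathcal Sh\|_\theta^2\le2(|\theta|^2+1)\|h\|_\theta^2+2\|\nabla h\|_\theta^2. \tag{5}
$$

Since $N=\mathcal S\nabla$, every polynomial $p$ satisfies

$$
\mathbb E_{t\theta}Np=t\frac{d}{dt}\mathbb E_{t\theta}p. \tag{6}
$$

**The Crouzeix–Palencia theorem.** Let $T$ act on a finite-dimensional complex Hilbert space. If $\psi$ is holomorphic near the numerical range $\{\langle Tp,p\rangle:\|p\|=1\}$, then $\|\psi(T)\|$ is at most $1+\sqrt2$ times the maximum of $|\psi|$ on that set.

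**Bernstein's growth inequality.** A polynomial $p$ of degree at most $k$ with $|p|\le1$ on $[-1,1]$ satisfies $|p(z)|\le\max_\pm|z\pm\sqrt{z^2-1}|^k$ on $\mathbb C$. Hence a polynomial of degree at most $k$ bounded by one on $[0,1]$ is bounded by $7^k$ on the unit circle. By Cauchy's estimate, its coefficients satisfy

$$
\sum_j|a_j|\le(k+1)7^k\le e^{3k}. \tag{7}
$$

## Appendix B. Proof of Proposition 1

Set

$$
J=\lceil2L\rceil,\qquad b=21R\sqrt J,\qquad
\Omega=\{\zeta\in\mathbb C:(\operatorname{Im}\zeta)^2\le4R^2\operatorname{Re}\zeta\}.
$$

Then $2\le J\le3L$, $e^{-J}\le\epsilon^2$ and $b>29$.

### B.1 Supporting Lemmas

Fix $\theta\in\mathbb B_R$ and let $\bar t=1+1/b$. Let $\tau$ be independent of $Z$, with density $bt^{b-1}/\bar t^{\,b}$ on $[0,\bar t]$. Let $\omega$ be the law of $\tau\theta+Z$, and put $W=d\omega/d\gamma=\mathbb E_\tau e_{\tau\theta}$. This measure is used only in the analysis.

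**Lemma 2 (The smoothed measure).**

1. $\gamma_\theta\le7\omega$.
2. Every bounded $g$ satisfies $\|g\|_\omega^2\le4\|g\|_\theta^2+\epsilon^2\|g\|_\infty^2$.
3. Every complex polynomial satisfies $\|\nabla p\|_\omega^2\le\operatorname{Re}\langle(N+b)p,p\rangle_\omega$. If $\|p\|_\omega=1$, then $\langle(N+b)p,p\rangle_\omega\in\Omega$.

*Proof.* (1) On $[1-1/b,1+1/b]$, the density of $\tau$ is at least $b/e^2$. By (4) and $|\theta|\le b$,

$$
W/e_\theta\ge be^{-5/2}\int_{-1/b}^{1/b}e^{xv}\,dx\ge2e^{-5/2}\ge1/7.
$$

(2) We have $\Pr(\bar t-\tau>x)\le e^{-bx/\bar t}$ and $|\tau-1|\le1/b+\bar t-\tau$. Therefore

$$
\mathbb Ee^{b|\tau-1|/2}\le\frac{e^{1/2}}{1-\bar t/2}\le4.
$$

By (4), $W\le4e_\theta$ wherever $|v|\le b/2$. Under $\omega$ we have $v=(\tau-1)|\theta|^2+\langle\theta,Z\rangle$. Bounding the probability that either summand exceeds $b/4$ in modulus gives

$$
\omega(|v|>b/2)\le4e^{-b^2/(8R^2)}+2e^{-b^2/(32R^2)}\le6e^{-13J}\le\epsilon^2.
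$$

(3) For a nonnegative polynomial $F$, identity (6) gives

$$
\int(N+b)F\,d\omega=b\bar t^{-b}\int_0^{\bar t}\frac{d}{dt}\big(t^b\,\mathbb E_{t\theta}F\big)\,dt=b\,\mathbb E_{\bar t\theta}F\ge0.
$$

Take $F=|p|^2$ and use $N|p|^2=2\operatorname{Re}(\bar pNp)-2|\nabla p|^2$. This yields

$$
\operatorname{Re}\langle Np,p\rangle_\omega\ge\|\nabla p\|_\omega^2-\tfrac b2\|p\|_\omega^2,
$$

which implies the first claim. Gaussian integration by parts also gives

$$
\langle Np,p\rangle_\omega=\|\nabla p\|_\omega^2+\int\bar p\,\nabla p\cdot\nabla W\,d\gamma.
$$

Since $|\nabla W|\le2RW$, the imaginary part has modulus at most $2R\|\nabla p\|_\omega\|p\|_\omega$. Together with the first claim, this proves the second. ∎

Let $\Phi(\zeta)=\cosh(\sqrt\zeta/R)-1$, an entire function. For a finite list of positive nodes $\zeta_j$, with repetitions allowed, define

$$
B(\zeta)=\prod_j\frac{\Phi(\zeta)-\Phi(\zeta_j)}{\Phi(\zeta)+\Phi(\zeta_j)},\qquad
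\Sigma=\sum_j\Phi(\zeta_j),\qquad D=R^2\log^2(2+2\Sigma).
$$

**Lemma 3 (A filter on the parabola).** The function $B$ is holomorphic near $\Omega$. On $\Omega$ it satisfies $|B(\zeta)|\le1$ and $|\zeta|\,|1-B(\zeta)|\le4D$.

*Proof.* Write $\sqrt\zeta/R=x+iy$ with $x\ge0$. The condition $\zeta\in\Omega$ reads $y^2\le x^2/(1+x^2)$. Thus $\cos y>0$ and

$$
\cos^2y\ge1-y^2\ge\frac1{1+x^2}\ge\frac1{\cosh^2x}.
$$

It follows that $\operatorname{Re}\Phi=\cosh x\cos y-1\ge0$. Each factor of $B$ is therefore holomorphic near $\Omega$, has modulus at most one on $\Omega$, and differs from one by at most $2\Phi(\zeta_j)/|\Phi(\zeta)|$.

Moreover $|\Phi(\zeta)|=\cosh x-\cos y\ge\cosh x-1$ and $|\zeta|\le2R^2x^2$. Telescoping the product gives

$$
|\zeta|\,|1-B(\zeta)|\le4R^2x^2\min\Big\{1,\frac{\Sigma}{\cosh x-1}\Big\}.
$$

The function $x^2/(\cosh x-1)$ is decreasing. The right side is therefore largest at $x=\operatorname{arcosh}(1+\Sigma)\le\log(2+2\Sigma)$. ∎

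### B.2 Construction of the Surrogate

Let $\mathcal M=I-B(N+b)$, with nodes chosen in Steps 2 and 3. This operator multiplies the degree-$j$ Hermite component by the real number $1-B(j+b)$, so it does not depend on $\theta$. It acts on fields coordinatewise. For polynomial fields, define $\mathcal A=\mathcal S\mathcal M$.

**Step 1: Second moment.** Polynomials of degree at most any given integer form an invariant subspace of $N$. Give this subspace the inner product of $L^2(\omega)$. Lemma 2(3), Lemma 3 and the Crouzeix–Palencia theorem give

$$
\|\mathcal Mp\|_\omega\le5\|p\|_\omega,\qquad\|(N+b)\mathcal Mp\|_\omega\le10D\|p\|_\omega.
$$

By Lemma 2(3) again, $\|\nabla\mathcal Mp\|_\omega^2\le50D\|p\|_\omega^2$. Sum over coordinates and apply (5) and Lemma 2(1). Every real polynomial field satisfies

$$
\|\mathcal Ag\|_\theta^2\le C(R^2+D)\|g\|_\omega^2. \tag{8}
$$

We now choose nodes so that $D\lesssim K$ and, for every polynomial $p$,

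$$
|\mathbb E_\theta B(N+b)p|\le C\epsilon^2(\|p\|_\gamma+\|p\|_\omega). \tag{9}
$$

**Step 2: Nodes when $b>2R^2$.** Here $s=L/R^2\ge1/331$. Put $k=\lceil C_2L/\log(e+s)\rceil$. For a large enough universal $C_2$, we have $k/R^2\ge e\sqrt{e+s}$ and

$$
\sum_{j>k}\frac{R^{2j}}{j!}\le\sum_{j>k}(e+s)^{-j/2}\le2e^{-C_2L/2}\le\epsilon^4.
$$

Use the nodes $b,b+1,\dots,b+k$. Then $B(N+b)$ annihilates Hermite components of degree at most $k$ and contracts the others. Cauchy–Schwarz against the components of $e_\theta$ of degree above $k$ proves (9).

Since $\Sigma\le(k+1)e^{\sqrt{b+k}/R}$,

$$
D\lesssim k+b+R^2\log^2(4k+4).
$$

We have $k\lesssim K$ and $b\lesssim L/\sqrt s\lesssim L/\log(e+s)$. Also $k\lesssim L\lesssim L^{3/2}/R$, which bounds the last term by a multiple of the second term in (1). Hence $D\lesssim K$.

**Step 3: Nodes when $b\le2R^2$.** Use the node $b$, repeated $J$ times. Then $\Sigma=J\Phi(b)\le Jb/R^2\lesssim L^{3/2}/R$, so $D\lesssim K$.

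The disc $|\zeta-b|\le b$ lies in $\Omega$. By Schwarz's lemma, each factor of $B$ has modulus at most $|\zeta-b|/b$ on this disc. The same bound is immediate on the rest of $\Omega$. Consequently

$$
B(\zeta)=b^{-J}(\zeta-b)^JB_0(\zeta),
$$

where $B_0$ is holomorphic near $\Omega$ and $|B_0|\le1$ on $\Omega$. As in Step 1, the polynomial $q=B_0(N+b)p$ satisfies $\|q\|_\theta\le C\|p\|_\omega$.

By (4), the function $\psi(z)=\mathbb E_{e^z\theta}q$ has the entire extension

$$
\psi(z)=\mathbb E_\theta\big[q\exp\{(e^z-1)v-(e^z-1)^2|\theta|^2/2\}\big].
$$

Under $\gamma_\theta$ we have $v\sim\mathcal N(0,|\theta|^2)$. Cauchy–Schwarz therefore gives

$$
|\psi(z)|\le\|q\|_\theta\exp(R^2|e^z-1|^2/2).
$$

On the circle $|z|=\sqrt J/R\le1$, this is at most $e^{2J}\|q\|_\theta$. By (6) and Cauchy's estimate,

$$
|\mathbb E_\theta N^Jq|=|\psi^{(J)}(0)|\le J!\,(R/\sqrt J)^Je^{2J}\|q\|_\theta\le(e^2R\sqrt J)^J\|q\|_\theta.
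$$

Divide by $b^J$ and use $(e^2/21)^J\le e^{-J}\le\epsilon^2$. This proves (9).

**Step 4: Bounded fields.** At $\theta=0$ we have $\omega=\gamma$, so (8) extends $\mathcal A$ to a bounded linear map on all fields in $L^2(\gamma)$. For bounded $g$, choose polynomial fields $g_i\to g$ in $L^4(\gamma)$. Since $W\in L^2(\gamma)$, they also converge in $L^2(\omega)$, and hence in $L^2(\gamma_\theta)$.

By (8), $\mathcal Ag_i$ converges in $L^2(\gamma_\theta)$. Its limit is $\mathcal Ag$, because $\gamma_\theta$ and $\gamma$ are equivalent. Thus (8) holds for $g$, and Lemma 2(2) gives (3). Finally, (5) gives

$$
\langle\theta,\mathbb E_\theta g_i\rangle-\mathbb E_\theta\mathcal Ag_i=\mathbb E_\theta B(N+b)\langle\theta,g_i\rangle.
$$

Apply (9) and pass to the limit to obtain (2). ∎

## Appendix C. Lower Bounds

Throughout this appendix, $L\ge L_0$ for a sufficiently large universal $L_0$.

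### C.1 Reduction to Linear Perturbations

**Lemma 4.** Let $\nu$ be a positive measure on $\mathbb B_R$ with mass in $[1,3]$, and let $\lambda$ be a complex measure with $|\lambda|\le\nu$. Put $U=\int e_\theta\,d\nu$ and $h=U^{-1}\int e_\theta\,d\lambda$. Suppose that

$$
\int|\nabla h|^2U\,d\gamma\ge A\Big(\int|h|^2U\,d\gamma+\epsilon^2\Big). \tag{10}
$$

Let $H$ be the normalization of $\nu$. Then some prior $G$ satisfies $\frac12H\le G\le\frac32H$, $\operatorname{Hel}(G,H)\le\epsilon$ and $\operatorname{Reg}(G,H)\ge A\epsilon^2/144$.

*Proof.* Either the real or the imaginary part of $\lambda$ satisfies (10) with $\epsilon^2/2$ in place of $\epsilon^2$. Pass to that part and put $\phi=d\lambda/d\nu\in[-1,1]$. Then $h=\mathbb E_H[\phi\mid Y]$ and

$$
\mathbb E_H|\nabla h|^2\ge\tfrac A6(\mathbb E_Hh^2+\epsilon^2).
$$

Define

$$
\alpha=\frac{\epsilon}{4(\mathbb E_Hh^2+\epsilon^2)^{1/2}},\qquad dG=[1+\alpha(\phi-\mathbb E_H\phi)]\,dH.
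$$

The bracket lies in $[\frac12,\frac32]$, and $p_G/p_H=1+\alpha(h-\mathbb E_Hh)$. Since $(\sqrt x-1)^2\le(x-1)^2$, we have $\operatorname{Hel}^2(G,H)\le\alpha^2\mathbb E_Hh^2\le\epsilon^2$. Also

$$
\operatorname{Reg}(G,H)=\alpha^2\,\mathbb E_H\frac{|\nabla h|^2}{1+\alpha(h-\mathbb E_Hh)}\ge\frac{A\epsilon^2}{144}.\qquad∎
$$

### C.2 The Moment-Matching Family

**Proposition 2.** If $R^2\le L/100$, then (10) can be satisfied with $d=1$ and $A\gtrsim L/\log(e+L/R^2)$.

*Proof.* Let $k=\lfloor L/(11\log(e+L/R^2))\rfloor\ge1$, and define

$$
\lambda_1=2^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\delta_{jR/k},\qquad
V_1=\int e_\theta\,d\lambda_1,\qquad U_1=\int e_\theta\,d|\lambda_1|.
$$

The measure $|\lambda_1|$ is a probability measure. The moments of $\lambda_1$ below order $k$ vanish, and its $k$th moment is $2^{-k}k!(R/k)^k$. The Hermite expansion of $V_1$ therefore starts at degree $k$. Using $4ek\le L$, we obtain

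$$
\|V_1'\|_\gamma\ge\sqrt k\,\|V_1\|_\gamma,\qquad
\|V_1\|_\gamma\ge2^{-k}\sqrt{k!}\,(R/k)^k\ge\Big(\frac{R^2}{4ek}\Big)^{k/2}\ge\epsilon^{1/4}.
$$

Take $\rho=\epsilon^{1/2}$, $\nu=\delta_0+\rho|\lambda_1|$ and $\lambda=\rho\lambda_1$, so that $h=\rho V_1/(1+\rho U_1)$. The bounds $|V_1|\le U_1$ and $|V_1'|,|U_1'|\le RU_1$ give $|h'-\rho V_1'|\le2\rho^2RU_1^2$.

Jensen's inequality gives $\|U_1^2\|_\gamma\le e^{3R^2}$, and $2\rho Re^{3R^2}\le\frac12\epsilon^{1/4}$ for large $L$. Since $U\ge1$,

$$
\int|h'|^2U\,d\gamma\ge\tfrac k4\rho^2\|V_1\|_\gamma^2,\qquad
\int h^2U\,d\gamma\le\rho^2\|V_1\|_\gamma^2.
$$

Finally $\rho^2\|V_1\|_\gamma^2\ge\epsilon^2$, so (10) holds with $A=k/8$. ∎

### C.3 A Rapidly Rotating Polynomial

**Lemma 5.** Let $\ell,m\ge2$ be integers and $\beta=\ell m^2$. There is a complex polynomial $Q$ of degree at most $126\ell m$ such that:

1. $|Q(x)|^2\le(1+\beta^2x^2)^{-1}$ for $0\le x\le1$;
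2. $|Q(x)|^2\le(1-x)^{91\beta}$ for $x\le0$;
3. $|Q(x)|\ge\frac12$ and $\operatorname{Im}(Q'(x)/Q(x))\ge\frac\beta4\log\ell$ for $0\le x\le1/(100\beta)$.

*Proof.* Define the Fejér polynomial $F$ by $F(\sin^2\varphi)=(\sin m\varphi/(m\sin\varphi))^2$. Its factorization is

$$
F(x)=\prod_{j=1}^{m-1}(1-x/x_j),\qquad x_j=\sin^2(j\pi/m),\qquad\sum_j\frac1{x_j}=\frac{m^2-1}3. \tag{11}
$$

We first show that, on $[0,1]$,

$$
0\le F(x)\le(1+m^2x/36)^{-1}\le(1+m^2x)^{-1/36}. \tag{12}
$$

The last step is Bernoulli's inequality. If $m^2x\ge2$, the middle step follows from $F(x)\le1/(m^2x)$. Otherwise write $x=\sin^2\varphi$ with $\varphi\in[0,\pi/2]$, so that $m\varphi\le\pi/\sqrt2$. Since $\sin t\ge t/3$ on $[0,\pi/\sqrt2]$,

$$
F(x)=1-\frac2{m^2}\sum_{j,j'=1}^m\sin^2((j-j')\varphi)\le1-\frac{(m^2-1)\varphi^2}{27}\le1-\frac{m^2x}{36},
$$

and the middle step follows again.

Now set

$$
Q(x)=F(x)^{126\ell}\prod_{j=2}^{\ell}\Big(1+\frac{i\beta x}{j}\Big).
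$$

For $t=m^2|x|>0$, comparison with an integral gives

$$
\sum_{j=1}^{\ell}\log\Big(1+\frac{\beta^2x^2}{j^2}\Big)\le\ell\int_0^1\log\Big(1+\frac{t^2}{s^2}\Big)ds
=\ell\Big[\log(1+t^2)+2t\arctan\frac1t\Big]\le7\ell\log(1+t). \tag{13}
$$

The last step uses $2t\arctan(1/t)\le\min\{\pi t,2\}\le5\log(1+t)$.

Claim 1 follows from (12) and (13), because $Q$ omits the factor $j=1$.

For $x\le0$, Bernoulli's inequality and (11) give $F(x)\le(1-x)^{m^2/3}$ and $1+t\le(1-x)^{m^2}$. Together with (13), these give $|Q(x)|^2\le(1-x)^{84\beta+7\beta}$, which is claim 2.

On the interval in claim 3, (11) gives $|Q(x)|\ge F(x)^{126\ell}\ge1-42\beta x\ge\frac12$. Since $F$ is real,

$$
\operatorname{Im}\frac{Q'(x)}{Q(x)}=\sum_{j=2}^{\ell}\frac{\beta/j}{1+\beta^2x^2/j^2}\ge\frac\beta4\log\ell.\qquad∎
$$

### C.4 The Rare-Atom Family

**Proposition 3.** Let $c_1=1/40000$. If $R\le c_1L^{3/2}$, then (10) can be satisfied with $d=\lceil\epsilon e^{R^2/2}\rceil$ and $A\gtrsim R^2\log^2(e+L^{3/2}/R)$.

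*Proof.* **Step 1: Parameters.** Set

$$
m=2+\Big\lceil\frac{3R}{\sqrt L}\Big\rceil,\quad
\ell=\Big\lfloor\frac L{3024m}\Big\rfloor,\quad
k=126\ell m,\quad\beta=\ell m^2,\quad\eta=\frac R{100\beta}.
$$

For large $L$ we have $\ell\ge2$ and $\ell\asymp L/m\asymp\min\{L,L^{3/2}/R\}$. Hence $\beta\gtrsim R$ and, since $R\ge1$, $\log\ell\gtrsim\log(e+L^{3/2}/R)$. The definitions also give

$$
3k\le L/8,\qquad k\eta=1.26R/m\le\min\{R,\sqrt L/2\}. \tag{14}
$$

Take $Q$ from Lemma 5. Write $Q(1-z)=\sum_{j=0}^ka_jz^j$ and $q(u)=Q(1-e^{-\eta u})$. With $s=\epsilon^{1/4}$, define

$$
\lambda_1=s\sum_{j=0}^ka_je^{(j\eta)^2/2}\delta_{R-j\eta},\qquad\nu_1=\delta_R+|\lambda_1|.
$$

By (7) and (14), $\lambda_1$ is supported on $[0,R]$ and has total variation at most one.

Let $\rho=e^{-R^2/2}$ and $y=R+u$. The identity $\rho\,e_{R-x}(y)=e^{Ru-xu-x^2/2}$ gives

$$
V_1(y):=\rho\int e_\theta(y)\,d\lambda_1=se^{Ru}q(u),\qquad
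U_1(y):=\rho\int e_\theta(y)\,d\nu_1\ge e^{Ru}.
$$

For $u\ge0$ it also gives $U_1(y)\le2e^{Ru}$. If $\varphi$ is the standard normal density, then $\varphi(y)=\rho e^{-Ru}\varphi(u)$.

**Step 2: Copies on the axes.** Our choice of $d$ gives $\epsilon\le\rho d\le\epsilon+\rho\le1$. Let $\nu_1^{(i)},\lambda_1^{(i)}$ be the copies of $\nu_1,\lambda_1$ on the $i$th coordinate axis. For independent uniform signs $\xi_i$, put

$$
\nu=\delta_0+\rho\sum_{i=1}^d\nu_1^{(i)},\qquad\lambda=\rho\sum_{i=1}^d\xi_i\lambda_1^{(i)}.
$$

Then $|\lambda|\le\nu$, and $\nu$ has mass in $[1,3]$. In the notation of Lemma 4,

$$
U(y)=1+\sum_iU_1(y_i),\qquad h=\sum_i\xi_ih_i,\qquad h_i=V_1(y_i)/U(y).
$$

**Step 3: Size of each summand.** Since $U\ge1+U_1(y_i)$,

$$
\int|h_i|^2U\,d\gamma\le\rho s^2\int|q(u)|^2\min\{1,e^{Ru}\}\varphi(u)\,du.
$$

For $u\le0$, Lemma 5(2) gives $|q(u)|^2\le e^{0.91R|u|}$. For $u\ge0$, Lemma 5(1) and $1-e^{-\eta u}\ge\frac12\min\{1,\eta u\}$ give

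$$
|q(u)|^2\le\frac1{1+(Ru/200)^2}+\frac4{\beta^2}.
$$

Integrating these bounds and using $\beta\gtrsim R\ge1$, we obtain

$$
\int|h_i|^2U\,d\gamma\le C\rho s^2/R. \tag{15}
$$

**Step 4: Gradient of each summand.** Consider the event that $u=y_i-R\in[0,1/R]$ and $\sum_{j\ne i}U_1(y_j)\le4$. Under $\gamma$ these two conditions are independent. The first has probability at least $c\rho/R$. The second has probability at least $\frac12$, because the sum has mean at most $2\rho d\le2$.

On this event, $U\le5+2e$ and $0\le1-e^{-\eta u}\le1/(100\beta)$. The function $h_i$ is $q(u)$ times a positive function. Lemma 5(3) therefore gives $|h_i|\ge cs$ and

$$
|\partial_ih_i|\ge|h_i|\,\Big|\operatorname{Im}\frac{q'(u)}{q(u)}\Big|\ge cs\,\eta\beta\log\ell\gtrsim sR\log\ell.
$$

Since $U\ge1$,

$$
\int|\nabla h_i|^2U\,d\gamma\ge c\,R^2\log^2\ell\cdot\rho s^2/R. \tag{16}
$$

**Step 5: Choice of signs.** Put $X=d\rho s^2/R$. Then $X\ge\epsilon^{3/2}/R\ge\epsilon^2$ for large $L$. Averaging over the signs removes all cross terms, so (15) and (16) give

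$$
\mathbb E_\xi\int|\nabla h|^2U\,d\gamma\ge cR^2\log^2\ell\cdot X,\qquad
\mathbb E_\xi\int|h|^2U\,d\gamma+\epsilon^2\le CX.
$$

Some choice of signs therefore satisfies (10) with $A\gtrsim R^2\log^2\ell$. ∎

### C.5 Proof of Theorem 2

Suppose first that $R\le c_1L^{3/2}$. Proposition 3 supplies the second term of (1), with $d=1$ when $R^2\le2L$. If $R^2\le L/100$, Proposition 2 supplies the first term, and we use whichever construction gives the larger bound. If $R^2>L/100$, the first term is at most $100$ times the second. Lemma 4 gives the required priors.

Suppose next that $R>c_1L^{3/2}$, so that $K\lesssim R^2$. On the line, take $H=\delta_0$ and $G=(1-\alpha)\delta_0+\alpha\delta_R$ with $\alpha=\epsilon^2/2$. Then $\operatorname{Hel}^2(G,H)\le\int|p_G-p_H|\le\epsilon^2$.

For large $L$ we have $\alpha e^{R^2/2}\ge1$, so $f_G(y)\ge R/2$ for $y\ge R$. This event has $P_G$-probability at least $\alpha/2$, and $f_H=0$. Therefore $\operatorname{Reg}(G,H)\ge R^2\epsilon^2/16$. ∎

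## Appendix D. Proofs of the Consequences

### D.1 Proof of Corollary 1

Constants in this subsection may depend on $\sigma$, but not on $d$.

**Step 1: Tails of the posterior means.** Let

$$
U=\int e_{\theta'}\,dH(\theta'),\qquad\widetilde U=\int e^{|\theta'|^2/\sigma^2}e_{\theta'}\,dH(\theta'),
$$

and let $\mu$ be the mean of $H$, so that $|\mu|\le\sigma$. Jensen's inequality gives $|f_H|^2/\sigma^2\le\log(\widetilde U/U)$ and $\log U(y)\ge\langle\mu,y\rangle-C$. For $Y=\theta+Z$, with $\theta$ drawn from either prior,

$$
|f_H(Y)|^2/\sigma^2\le\log\frac{\widetilde U(Y)}{e_\theta(Y)}+\langle\theta-\mu,\theta\rangle+\langle\theta-\mu,Z\rangle+C.
$$

The ratio has expectation $\int\widetilde U\,d\gamma\le2$, so its logarithm has an exponential upper tail. Given $\theta$, the second inner product is $|\theta-\mu|$ times a standard normal variable. Both inner products thus have exponential tails with constants independent of $d$. It follows that $\Pr(|f_H(Y)|^2>x)\le Ce^{-cx}$ under either prior. The same holds for $f_G$.

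**Step 2: Truncation.** Choose $R=C\sqrt L\ge1$ so large that, under both priors, the events $\{|\theta|\le R\}$ and $E=\{\max(|f_G|,|f_H|)\le R\}$ each have probability at least $1-\epsilon^8$. Put $u=f_H\mathbf1_E$, $v=f_G\mathbf1_E$ and $S=\|u-v\|_G^2+\|u-v\|_H^2$. Step 1 and Cauchy–Schwarz give $\operatorname{Reg}(G,H)\le S+C\epsilon^4$. Conditioning on $Y$ gives

$$
S=[\mathcal L_G(u)-\mathcal L_G(v)]-[\mathcal L_H(u)-\mathcal L_H(v)].
$$

Let $G',H'$ be the priors conditioned on $\mathbb B_R$. Then $\operatorname{Hel}(G',H')\le\epsilon+2\sqrt2\,\epsilon^4\le2\epsilon$. The difference between the squared losses of $u$ and $v$ has modulus at most $4R(R+|\theta|)$, and $|u-v|\le2R$. By Cauchy–Schwarz, replacing $G,H$ with $G',H'$ changes each bracket and each squared norm by at most $CR^2\epsilon^4$.

Lemma 1 applied to $G',H'$ now gives $S\le S/2+CK\epsilon^2$. At this radius $K\lesssim L\log^2(e+L)$, which proves the upper bound.

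**Step 3: Sharpness.** Apply Proposition 3 and Lemma 4 with $R=\sqrt{2L}$. Then $d=1$, $\rho=\epsilon$, and the regret is at least $c\epsilon^2L\log^2L$. Both priors place mass at most $3\epsilon$ away from zero. For $\sigma\ge2$ and small $\epsilon$,

$$
\mathbb Ee^{\theta^2/\sigma^2}\le1+3\epsilon e^{2L/\sigma^2}\le1+3\sqrt\epsilon\le2.\qquad∎
$$

### D.2 Proof of Theorem 3

**Step 1: The learner.** Fix measurable versions of $\mathcal Af_1,\dots,\mathcal Af_M$, and evaluate $\mathcal A$ on linear combinations by the same combinations of these versions. Start with weights $w_{1,j}=1/M$. In round $t$, let $p_{t,j}$ be the normalized weights, and put $\bar f_t=\sum_jp_{t,j}f_j$ and $g_{t,j}=f_j-\bar f_t$. Compute

$$
r_{t,j}=\Big(2\mathcal Ag_{t,j}-2\langle\bar f_t,g_{t,j}\rangle-\tfrac12|g_{t,j}|^2\Big)(Y_t),\qquad
w_{t+1,j}=w_{t,j}\big(1+\eta r_{t,j}+\tfrac12\eta^2r_{t,j}^2\big).
$$

Each multiplier is at least $\frac12$. Return $\hat f=n^{-1}\sum_{t\le n}\bar f_t$.

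**Step 2: Upper bound.** Let $\mathbb E_t$ denote expectation given $Y_1,\dots,Y_{t-1}$. Proposition 1 with $\epsilon^2=1/n$ gives

$$
\mathbb E_tr_{t,j}\ge\mathcal L_G(\bar f_t)-\mathcal L_G(f_j)+\tfrac12\|g_{t,j}\|_G^2-CR^2/n,
$$

$$
\mathbb E_tr_{t,j}^2\le C_3K\big(\|g_{t,j}\|_G^2+R^2/n\big).
$$

Choose $\eta=1/(C_3K)$. By linearity, $\sum_jp_{t,j}r_{t,j}=-\frac12\sum_jp_{t,j}|g_{t,j}(Y_t)|^2$. The conditional mean of the total weight therefore grows by a factor of at most $1+\eta R^2/(2n)$ per round. Jensen's inequality gives $\mathbb E\log w_{n+1,j}\le\eta R^2/2$ for each $j$.

For all real $x$ we have $\log(1+x+x^2/2)\ge x-x^2/2$, because the difference vanishes at zero and its derivative has the sign of $x$. Hence

$$
\mathbb E\log w_{n+1,j}\ge-\log M+\eta\sum_{t\le n}\mathbb E[\mathcal L_G(\bar f_t)-\mathcal L_G(f_j)]-C\eta R^2.
$$

Comparing the two estimates bounds the sum by $C_3K\log M+CR^2\lesssim K\log M$. Convexity of $\mathcal L_G$ proves (a).

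**Step 3: Lower bound.** Take $G,H$ from Theorem 2 with $G\le\frac32H$, and let the two denoisers be $f_G$ and $f_H$. For any $f$, the sum of its excess risks under the two priors is

$$
\|f-f_G\|_G^2+\|f-f_H\|_H^2\ge\tfrac23\big(\|f-f_G\|_G^2+\|f-f_H\|_G^2\big)\ge\tfrac13\operatorname{Reg}(G,H).
$$

The Hellinger affinity of $P_G^{\otimes n}$ and $P_H^{\otimes n}$ is at least $(1-1/(2n))^n\ge\frac12$. By Cauchy–Schwarz, the minimum of their densities has integral at least $\frac18$. Integrate the last display, with $f=\hat f$, against that minimum. The two expected excess risks then sum to at least $\operatorname{Reg}(G,H)/24\gtrsim K/n$, which proves (b). ∎
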